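# REGIONS OF STABILITY ON WHICH ILL-POSED ANALYTIC PROGRAMS ARE NEARLY ISOMETRIC

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Hadamard required the solution of a problem to depend continuously on its data. Mathematical programs without a constraint qualification often violate this requirement. We consider programs

$$(P,f)\qquad \operatorname*{Min}_{(x)} f^0(x)\quad\text{s.t.}\quad f^k(x)\le 0,\ \ k\in\mathscr P=\{1,\dots,m\},\quad x\in Q=[-1,1]^n,$$

whose data $f=(f^0,\dots,f^m)$ are real analytic near $Q$ and whose feasible set is nonempty. We assume neither convexity, nor a constraint qualification, nor uniqueness of the solution.

A typical ill-posed instance is to minimize $-x_1$ subject to $x_1^2\le x_2,\ \dots,\ x_{n-1}^2\le x_n,\ x_n^2\le0$. A constant error $\pm\delta$ in the last constraint either destroys feasibility or moves the solution by at least $\delta^{1/2^n}$.

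Zlobec [22] proposed to treat such programs by confining the perturbations to *regions of stability*, on which optimal solutions and values behave continuously. For convex programs he used these regions to study Tihonov's regularization, Lagrange multipliers and marginal values. He later noted that the multipliers can be discontinuous on some regions [23]; further regions appear in [7]. Three questions arise. How much of a program can be kept stable on a region? Can all programs be covered by a fixed sequence of such regions? What can be done when the errors do not stay in a region?

We show that the space of analytic data is covered by countably many regions on which the whole program is stable. Two programs of one region, at distance $\delta$ in a complex neighbourhood of $Q$, differ only by

- a change of variables that alters every distance by a factor $1+O(\delta)$, and
- variable factors $1+O(\delta)$ in the constraints and in the optimality gap.

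These errors are *relative*, so they control the program at all scales, including those far below $\delta$. It follows that such a copy of an unknown program can be recovered from arbitrarily perturbed data. The constants depend on the region and are not effective, and the recovery rule is not claimed to be efficient.

Topological stability of a program under *all* small perturbations was characterized by Guddat, Jongen and Weber [6], [8]; it requires a constraint qualification. The idea of moving inexact data onto a set of equally degenerate problems goes back to Kahan [9], for algebraic problems with finitely many coefficients.

The closest results belong to singularity theory. Mostowski [14] and Parusiński [16] trivialized analytic and subanalytic families of sets, along strata, by flows of Lipschitz vector fields; see also [15]. Valette [19] described bi-Lipschitz types by combinatorial data. Equivalence of functions up to bounded factors is studied in [1]. The trivialization theorems concern families with finitely many parameters, and their strata and constants depend on the family. Here the data range over a function space, a degeneracy may have infinite codimension, and a region need not contain a path along which to integrate. To our knowledge, no estimate in terms of the data was known in this setting. Our proof replaces flows by finitely many Lipschitz extensions.

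Section 2 states the main theorem, and Sections 3–5 prove it. Regularization is treated in Section 6, and multipliers and marginal values in Section 7. Section 8 gives limiting examples and Section 9 some applications.

## 2. REGIONS OF STABILITY

Fix $\rho>0$ and let $\Omega_\rho=\{z\in \mathbb C^n:\operatorname{dist}(z_i,[-1,1])<\rho\ \ \forall i\}$. Denote by $\mathscr H_\rho$ the space of data that are holomorphic on $\Omega_\rho$, continuous on its closure and real at real points. With the maximum norm $\|\cdot\|_\rho$ it is a separable Banach space. Every analytic $f$ belongs to $\mathscr H_\rho$ for small $\rho$.

We write $F(f)$ for the *feasible set*, $\tilde F(f)$ for the set of *optimal solutions* and $\tilde f$ for the *optimal value*. The least value of $\|x\|^2$ on $\tilde F(f)$ is $\tilde r(f)$; it is attained at the *normal solutions*. The functions $\pm x_i-1$ defining $Q$ are denoted by $f^{m+1},\dots,f^{m+2n}$ and are never perturbed. Put $\bar{\mathscr P}=\{1,\dots,m+2n\}$.

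The *characteristics* of $(P,f)$ are the following functions $\varphi^f$ on $Q$:

$$f^k\ \ (k\in\bar{\mathscr P}),\qquad f^0-\tilde f,\qquad \|x\|^2-\tilde r(f),\qquad\text{all minors of }\big(\nabla f^k\big)_{k\in\{0\}\cup\bar{\mathscr P}}.$$

For $0\le\varepsilon<1$, a map $H:R^N\to R^N$ is an *$\varepsilon$-motion* if

$$\|H(x)-H(y)-(x-y)\|\le\varepsilon\|x-y\|\qquad\forall x,y.$$

By the contraction principle it is a bi-Lipschitz homeomorphism of $R^N$.

**Definition 2.1.** The program $(P,g)$ is an *$\varepsilon$-copy* of $(P,f)$ if $|\tilde g-\tilde f|\le\varepsilon$ and there is an $\varepsilon$-motion $H$ of $R^n$, with $H(0)=0$ and $H(Q)=Q$, such that

$$|\varphi^g(H(x))-\varphi^f(x)|\le\varepsilon\,|\varphi^f(x)|\tag{2.1}$$

for every characteristic $\varphi$ and every $x\in Q$.

By (2.1), $H$ preserves the signs of the characteristics. It therefore maps the feasible, optimal and normal solutions of $(P,f)$ onto those of $(P,g)$, and it preserves the set of binding constraints at each point. It moves no point of $Q$ by more than $\varepsilon\sqrt n$.

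**Theorem 2.2.** *The set of all $f\in\mathscr H_\rho$ with $F(f)\ne\emptyset$ is the union of closed sets $S_1,S_2,\dots$ with the following property. For each $j$ there is a constant $C_j$ such that, for all $f,g\in S_j$,*

$$(P,g)\ \text{is an }\varepsilon\text{-copy of }(P,f),\qquad \varepsilon=C_j\|f-g\|_\rho\le\tfrac12 .$$

In particular, $S_j$ is a region of stability at each of its points, in the sense of [22, Definition 2.1] with the data as parameter.

## 3. DEFINABLE SETS AND THEIR PERTURBATIONS

We first need a large supply of functions that depend on the data in a Lipschitz way.

A *rational polydisc* is an open polydisc in some $\mathbb C^d$ with a real rational centre and rational radii. A *construction* starts from rational polynomials on rational polydiscs, and from the restrictions of the $f^k$ to rational polydiscs in $\Omega_\rho$. It then applies finitely many of the following operations to bounded holomorphic functions on rational polydiscs.

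(i) Form $a(b_1,\dots,b_d)$, provided the range of $b$ is relatively compact in the polydisc of $a$.

(ii) Form $1/a$, provided $\inf|a|>0$.

(iii) Form a partial derivative on a relatively compact polydisc.

(iv) Let $\Delta\times D$ be relatively compact in the polydisc of $a$ and $b$, where $D$ is a disc, and let $a\neq0$ on $\bar\Delta\times\partial D$. Factor $a=uA$ on $\Delta\times D$, where $u$ has no zeros and $A$ is a monic polynomial in the last variable, of a prescribed degree, with all roots in $D$. Divide $b$ by $A$ with remainder. Take $u$, the quotient, or a coefficient of $A$ or of the remainder, on a relatively compact polydisc.

**Lemma 3.1.** *There are countably many constructions. The result $\mathbf a(f)$ of each is defined on an open subset of $\mathscr H_\rho$ and is locally Lipschitz there, for the supremum norm.*

Proof. A construction is specified by finitely many rational data, and all the provisos are open conditions. Operation (ii) is clearly locally Lipschitz, and (i) and (iii) are so by Cauchy's estimates. In (iv), the coefficients of $A$ are polynomials in the power sums $(2\pi i)^{-1}\oint_{\partial D}t^l\,(\partial_ta/a)\,dt$ of its roots. The factor $u$ and the quotient are the Cauchy integrals of $a/A$ and $b/A$ over $\partial D$, and the quotient determines the remainder. □

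**Fix $f^*\in\mathscr H_\rho$** for this and the next section. Let $\mathscr W$ be the class of real analytic functions, on open subsets of Euclidean spaces, that near each point have the form

$$x\mapsto\mathbf a(f^*)(c,x)$$

for some construction $\mathbf a$ and some real vector $c$.

This class contains the real polynomials and the components of $f^*$. It is closed under composition, reciprocals and differentiation. It is also closed under Weierstrass preparation and division at every point: in (iv), take $D$ so small that it isolates the root in question, and then take $\Delta$ small. So the restrictions of its members to compact boxes form a *Weierstrass system* over $R$.

A set or function is *definable* if it is given by a first-order formula of the ordered real field that may use these restrictions and real constants. Definable sets are globally subanalytic, so they form an o-minimal structure [2]. We use definable choice, uniform finiteness and the basic properties of dimension [3].

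We also use two deeper results. In both, $x'$ denotes the coordinates of $x$ other than $x_j$. The first is Miller's extension [12], to Weierstrass systems, of the preparation theorem of Parusiński [16] and Lion and Rolin [11].

**Theorem 3.2** ([12]). *Let $\varphi:R^s\to R$ be definable and let $1\le j\le s$. Then $R^s$ has a finite definable partition such that each member either is a graph over $x'$, or satisfies*

$$\varphi(x)=b_0(x')\,\tau^{q_0}\,U\big(b_1(x')\tau^{q_1},\dots,b_l(x')\tau^{q_l}\big),\qquad \tau=|x_j-\zeta(x')|>0.\tag{3.1}$$

*Here $\zeta$ and the $b_i$ are definable and the $q_i$ are rational. The arguments of $U$ stay in a compact set, near which $U$ is a positive function of class $\mathscr W$.*

The second is the Lipschitz cell decomposition of Kurdyka [10], in Pawłucki's form [17], which uses only permutations of coordinates. We extend the walls of the cells to the whole space by McShane's formula, which preserves definability.

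**Theorem 3.3** ([10], [17]). (a) *A definable subset of $R^N$ of dimension at most $d$ lies in finitely many graphs of definable Lipschitz maps, each defined on a whole coordinate $d$-plane.*

(b) *Up to a set of lower dimension, an open definable subset of $R^s$ is a finite union of bands*

$$\{x:\ x'\in B,\ \alpha(x')<x_j<\beta(x')\}$$

*contained in it. Here $j$ depends on the band and $B$ is definable. Each of $\alpha,\beta$ is either infinite or a definable Lipschitz function on $R^{s-1}$, and $\alpha<\beta$ on $B$.*

We now perturb definable objects. A *description* $\xi^*=(a^*,c^*)$ consists of a real vector $c^*$ and a finite tuple $a^*$ of functions $\mathbf a(f^*)$, each restricted to a compact rational box in its polydisc. Every definable object $X$ is defined from some description by a formula with no further constants.

Let $\xi=(a,c)$ consist of any analytic functions on the same boxes and any vector of the same length. The same formula then defines an object $X^\xi$. We write $|\xi-\eta|$ for the uniform distance between two such tuples.

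An assertion holds *for admissible $\xi,\eta$* if there are

- a description $\xi^*$,
- a first-order statement $\sigma$, with no further constants, that is true of $\xi^*$, and
- a neighbourhood of $\xi^*$,

such that the assertion holds for all $\xi,\eta$ in this neighbourhood that satisfy $\sigma$. Constants in $O(\cdot)$ will not depend on $\xi,\eta$.

Finitely many assertions can be combined by concatenating their descriptions. This only increases $|\xi-\eta|$, which is harmless below.

Any first-order property of finitely many definable objects holds for the objects $X^\xi$ when $\xi$ is admissible, because it can be included in $\sigma$. This applies to inclusions, identities, rational bounds, Lipschitz conditions, and to being a nearest point or a derivative. In particular, the choice of the formula for $X$ is immaterial. We use this principle without further comment.

**Lemma 3.4.** *Let $U\in\mathscr W$ be restricted to a finite union of compact rational boxes in its domain. Then $\sup|U^\xi-U^\eta|=O(|\xi-\eta|)$ for admissible $\xi,\eta$.*

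Proof. Cover the union by finitely many rational boxes on each of which $U(z)=a_i^*(c^*_i,z)$, with $(c_i^*,z)$ interior to the box of $a_i^*$. For admissible $\xi$ we have $U^\xi(z)=a_i(c_i,z)$ there, and the $a_i$ have a fixed Lipschitz constant. □

## 4. CONSTRUCTION OF THE MOTION

Given $\xi$ and $\eta$, we say that a map $H$ *carries* a definable set $X$ if $H(X^\xi)\subset X^\eta$. It carries a family if it carries each member.

The first lemma reduces functions to sets of lower dimension. The device of preparing a function in several directions and then cutting into Lipschitz cells is taken from Valette [19].

**Lemma 4.1.** *For every definable $\varphi:R^N\to R$ there are finitely many definable sets of dimension less than $N$, and an $\varepsilon_0>0$, such that the following holds for admissible $\xi,\eta$. If $|\xi-\eta|\le\varepsilon\le\varepsilon_0$ and $H$ is an $\varepsilon$-motion carrying these sets, then*

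$$\varphi^\eta(H(x))=\varphi^\xi(x)\,(1+O(\varepsilon))\quad\text{uniformly in }x\in R^N\text{ and }H.\tag{4.1}$$

Proof. Call $\varphi$ *rigid* if it has this property. For small $\varepsilon_0$, relation (4.1) preserves signs.

Consider first $\psi(x)=x_j-\alpha(x')$, where $\alpha$ is definable and Lipschitz. Let $H$ carry $\{\psi=0\}$. Given $x$, put $t=\psi^\xi(x)$ and $y=x-te_j$. Then $\psi^\xi(y)=0$, so $\psi^\eta(H(y))=0$ and $\psi^\eta(H(y)+te_j)=t$. Also $\|H(x)-H(y)-te_j\|\le\varepsilon|t|$. Since $\psi^\eta$ has a fixed Lipschitz constant, $\psi^\eta(H(x))=t(1+O(\varepsilon))$. Thus $\psi$ is rigid.

Now use induction on the number $s$ of coordinates on which $\varphi$ depends.

If $s=0$, make the constant $\varphi$ a component of $c^*$. Either $\varphi^\xi=0$ for admissible $\xi$, or $\varphi^\xi$ is bounded away from zero and $|\varphi^\eta-\varphi^\xi|\le\varepsilon$. In both cases $\varphi$ is rigid.

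Let $s\ge1$. Apply Theorem 3.2 for each of the $s$ coordinates and take the common refinement of the partitions. By Theorem 3.3, $R^s$ is covered by finitely many Lipschitz graphs $\{x_j=\alpha(x')\}$ and finitely many bands, each band lying in one member of the refinement. Regard these pieces as cylinders in $R^N$. All definable functions of $x'$, extended by zero where necessary, are rigid by induction. It suffices to prove (4.1) for $x\in X^\xi$, where $X$ is one piece.

Let $X$ be a graph. Since $x_j-\alpha$ is rigid, $H(x)\in X^\eta$. On $X$ the function $\varphi$ coincides with a function of $x'$, and (4.1) follows.

Let $X$ be a band in the direction $j$. The indicator of $B$ is rigid, and so are $x_j-\alpha$ and $\beta-x_j$ when finite. Hence $H(x)\in X^\eta$.

On $X$ we have a representation (3.1) for this $j$. As $\tau>0$, the point $\zeta(x')$ is not between $\alpha(x')$ and $\beta(x')$. After splitting $B$ we may assume $\zeta\le\alpha$, the case $\zeta\ge\beta$ being symmetric. Then

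$$\tau=(x_j-\alpha)+(\alpha-\zeta)$$

is a sum of two rigid functions that are nonnegative on $X$. Therefore $\tau^\eta(H(x))=\tau^\xi(x)(1+O(\varepsilon))$, and the same relation holds for each $b_i\tau^{q_i}$.

The arguments of $U$ are bounded, so they change by $O(\varepsilon)$. They stay in a finite union of compact rational boxes on which $U$ is Lipschitz and bounded away from zero. By Lemma 3.4, the last factor of (3.1) is also multiplied by $1+O(\varepsilon)$. □

The second lemma produces a motion that carries given sets.

**Lemma 4.2.** *Let $\mathscr X$ be a finite family of definable subsets of $R^N$ of dimension at most $d<N$. For admissible $\xi,\eta$ there is an $O(|\xi-\eta|)$-motion of $R^N$ that carries $\mathscr X$.*

Proof. Put $\varepsilon=|\xi-\eta|$. We use induction on $d$. For $d=-1$ the sets are empty and the identity will do.

Let $d\ge0$. Cover $\bigcup\mathscr X$ by Lipschitz graphs $\Gamma_1,\dots,\Gamma_s$ as in Theorem 3.3(a). Let $\pi_i:R^N\to R^d$ be the coordinate projection belonging to $\Gamma_i$, and let $\gamma_i:R^d\to\Gamma_i$ be its Lipschitz inverse on $\Gamma_i$.

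*Auxiliary functions.* For $j<i$, choose a definable map $\mu:R^d\to R^d$ such that $\gamma_j(\mu(x))$ is a point of $\Gamma_j$ nearest to $\gamma_i(x)$. The set $Z_{ij}$ of points with an infinite $\mu$-fibre has dimension less than $d$. The other fibres have a bounded number of points, so they are listed by finitely many definable maps $\lambda:R^d\to R^d$. Put $\nu=\gamma_i\circ\lambda-\gamma_j$ for each such $\lambda$. Then

$$\gamma_j(y)+\nu(y)\in\Gamma_i\qquad\forall y\in R^d,\tag{4.2}$$

and every $p\in\Gamma_i$ has a nearest point $\gamma_j(y)$ in $\Gamma_j$ such that

$$y\in Z_{ij},\quad\text{or}\quad p=\gamma_j(y)+\nu(y)\ \text{ for one of these maps }\nu.\tag{4.3}$$

Let the *$j$-th list* consist of the following functions on $R^d$:

- the components of these maps $\nu$, for all $i>j$;
- the entries of $D\gamma_j$, set to zero where $\gamma_j$ is not differentiable;
- the indicators of the sets $\gamma_j^{-1}(X)$, $X\in\mathscr X$.

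Lemma 4.1 assigns to this list finitely many sets $W\subset R^d$ of dimension less than $d$.

*Auxiliary sets.* Let $\mathscr Y_s$ consist of all the sets $\gamma_j(W)$ and $\gamma_j(Z_{ij})$. For $i=s,\dots,1$, let $Y_i\subset\Gamma_i$ be the image of $\bigcup\mathscr Y_i$ under a definable nearest-point map onto $\Gamma_i$, and put $\mathscr Y_{i-1}=\mathscr Y_i\cup\{Y_i\}$. All these sets have dimension less than $d$.

Suppose that an $O(\varepsilon)$-motion $H$ carries $\mathscr Y_s$. Then

$$h_j=\pi_j\circ H\circ\gamma_j^\xi=\mathrm{id}+\pi_j\circ(H-\mathrm{id})\circ\gamma_j^\xi$$

is an $O(\varepsilon)$-motion of $R^d$ that carries the sets $W$ of the $j$-th list. Hence

$$\varphi^\eta(h_j(y))=\varphi^\xi(y)(1+O(\varepsilon))\quad\text{for every }\varphi\text{ in the }j\text{-th list}.\tag{4.4}$$

*Successive corrections.* We construct $O(\varepsilon)$-motions $H_0,\dots,H_s$ such that $H_i$ carries $\mathscr Y_i$ and $\Gamma_1,\dots,\Gamma_i$. The induction hypothesis provides $H_0$. Given $H=H_{i-1}$, define

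$$E(p)=\gamma_i^\eta(\pi_iH(p))-H(p),\qquad p\in\Gamma_i^\xi .$$

We establish three estimates.

(a) *$E$ has Lipschitz constant $O(\varepsilon)$.* Write

$$E\circ\gamma_i^\xi=(\gamma_i^\eta\circ h_i-\gamma_i^\xi)-(H-\mathrm{id})\circ\gamma_i^\xi .$$

The second term has Lipschitz constant $O(\varepsilon)$. The first is a Lipschitz map on $R^d$. Since $h_i$ is bi-Lipschitz, the chain rule applies almost everywhere and gives the derivative

$$D\gamma_i^\eta(h_i(x))\,Dh_i(x)-D\gamma_i^\xi(x).$$

This is $O(\varepsilon)$, by (4.4) and $Dh_i=I+O(\varepsilon)$. So $E\circ\gamma_i^\xi$ has Lipschitz constant $O(\varepsilon)$. Composing with $\pi_i$ proves (a).

(b) *$\|E(p)\|\le O(\varepsilon)\|p-q\|$ for every $q\in(\bigcup\mathscr Y_i)^\xi$.* There is a point $\hat p\in Y_i^\xi$ that is nearest to $q$ in $\Gamma_i^\xi$. Thus $\|p-\hat p\|\le2\|p-q\|$. As $H$ carries $Y_i$, we have $H(\hat p)\in\Gamma_i^\eta$ and so $E(\hat p)=0$. Now apply (a).

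(c) *$\|E(p)\|\le O(\varepsilon)\|p-q\|$ for every $q\in\Gamma_j^\xi$, $j<i$.* It is enough to take for $q$ the nearest point $\gamma_j^\xi(y)$ in (4.3). If $y\in Z_{ij}^\xi$, then (b) applies.

Otherwise $p-q=\nu^\xi(y)$. Since $H$ carries $\Gamma_j$, we have $H(q)=\gamma_j^\eta(h_j(y))$. By (4.2), the point $p'=H(q)+\nu^\eta(h_j(y))$ lies on $\Gamma_i^\eta$. By (4.4),

$$\|H(p)-p'\|\le\|H(p)-H(q)-(p-q)\|+\|\nu^\xi(y)-\nu^\eta(h_j(y))\|\le O(\varepsilon)\|p-q\|.$$

The map $\gamma_i^\eta\circ\pi_i-\mathrm{id}$ has a fixed Lipschitz constant. It vanishes at $p'$ and equals $E(p)$ at $H(p)$. This proves (c).

Consider the map equal to $E$ on $\Gamma_i^\xi$, and to zero on $(\bigcup\mathscr Y_i)^\xi$ and on $\Gamma_1^\xi,\dots,\Gamma_{i-1}^\xi$. By (a)–(c) it is well defined and has Lipschitz constant $O(\varepsilon)$. Extend it to $R^N$, coordinate by coordinate, by McShane's formula, and add it to $H$. The sum is the required $H_i$.

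Finally, $H_s$ carries every $\Gamma_j$, so $H_s\circ\gamma_j^\xi=\gamma_j^\eta\circ h_j$, with $h_j$ formed from $H_s$. By (4.4) for the indicators, $H_s$ carries $\mathscr X$. □

## 5. COUNTABLY MANY REGIONS SUFFICE

The real constants in a description are not yet tied to the data. The next lemma replaces them by a regular solution of a system of equations. The second half of its proof adapts an argument of Wilkie [20].

Given a finite tuple $a$ of analytic functions, a *term* in $w=(w_1,\dots,w_d)$ is a rational polynomial in the $w_i$ and in expressions $(\partial^\alpha a_l)(w_{i_1},\dots,w_{i_k})$. Terms form a ring closed under partial differentiation.

**Lemma 5.1.** *Let $a$ be a finite tuple of functions analytic near compact rational boxes. Let $\sigma(a,c)$ be a first-order statement about their restrictions to these boxes, with no further constants, that holds for some real vector $c$. Then there are a point $w^*\in R^d$ and terms $G=(G_1,\dots,G_d)$ such that $G(w^*)=0$, $\det DG(w^*)\ne0$, and the initial coordinates of $w^*$ form a vector $c$ satisfying $\sigma(a,c)$.*

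Proof. Gabrielov's theorem [4] (see also [13, Theorem 0.3]) states that $\sigma$ is equivalent to an existential formula in the restricted functions and their partial derivatives, again with no further constants.

Introduce variables for nested expressions and choose one satisfiable disjunct. We obtain a nonempty subset of a compact rational box, given by equations $T=0$ and inequalities $T>0$ with terms $T$, whose projection satisfies $\sigma$. Replace each $T>0$ by $T\ge1/M$ for a large integer $M$. This gives a nonempty compact set $K$ defined by finitely many inequalities $T\le0$, including those of the box. Let $w^*$ be its lexicographically least point.

Let $\mathfrak m$ be the set of terms that are defined near $w^*$ and vanish at $w^*$. Choose $G_1,\dots,G_s\in\mathfrak m$ with independent gradients at $w^*$, with $s$ maximal. Suppose that $s<d$.

Let $Y$ be a small connected neighbourhood of $w^*$ in the analytic manifold $\{G_1=\dots=G_s=0\}$. Choose an index set $I$ of size $s$ with $\det(\partial G/\partial w_I)(w^*)\ne0$. For $l\notin I$ put

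$$V_lT=\det\frac{\partial(G_1,\dots,G_s,T)}{\partial(w_I,w_l)}.$$

The vector fields $V_l$ are tangent to $Y$, span its tangent spaces, and map terms to terms. By the maximality of $s$, $V_l\mathfrak m\subset\mathfrak m$. So for $T\in\mathfrak m$, all derivatives of $T|_Y$ vanish at $w^*$, and $T=0$ on $Y$ by analyticity. In particular $Y\subset K$, if $Y$ is small.

Now $w_1$ attains its minimum over $Y$ at $w^*$. Hence every $V_lw_1$ belongs to $\mathfrak m$ and vanishes on $Y$. So $w_1$ is constant on $Y$. The same argument then applies to $w_2,\dots,w_d$ in turn. Thus $Y$ is a point, contrary to $s<d$. □

We can now prove a general form of the main theorem.

**Theorem 5.2.** *Let $\varphi_1^f,\dots,\varphi_s^f:R^N\to R$ be defined from $f|_Q$ by fixed first-order formulas with no real constants, and set to zero where a formula gives no unique value. Then $\mathscr H_\rho$ is a countable union of bounded sets $S$, each having a constant $C$ with the following property. For $f,g\in S$ we have $\varepsilon=C\|f-g\|_\rho\le\frac12$, and some $\varepsilon$-motion $H$ of $R^N$ satisfies*

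$$|\varphi_i^g(H(x))-\varphi_i^f(x)|\le\varepsilon|\varphi_i^f(x)|\qquad\forall x\in R^N,\quad i=1,\dots,s.$$

Proof. Fix $f^*$. Apply Lemma 4.1 to the functions $\varphi_i^{f^*}$, and Lemma 4.2 to the resulting sets. We obtain a description $(\mathbf a(f^*),c^*)$, a statement $\sigma$ and an open neighbourhood $\mathscr N$ of the description. For $\xi,\eta\in\mathscr N$ satisfying $\sigma$, there is an $\varepsilon$-motion with $\varepsilon=O(|\xi-\eta|)$ for which (4.1) holds for every $\varphi_i$.

We may assume that $\mathbf a$ includes the data on boxes covering $Q$, and that the $\varphi_i$ are given by the prescribed formulas. Then $\varphi_i^\xi=\varphi_i^f$ whenever $\xi=(\mathbf a(f),c)$.

Add to $\sigma$ the condition that $c$ lies in a rational box about $c^*$, so small that $(\mathbf a(f^*),c)\in\mathscr N$. Lemma 5.1 yields $w^*$ and $G$. Write $G[f]$ for the same terms formed with $\mathbf a(f)$, and $c(w)$ for the initial coordinates of $w$. Among the pairs for which these expressions are defined, put

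$$Z=\{(f,w):\ G[f](w)=0\ \text{ and }\ \sigma(\mathbf a(f),c(w))\}.$$

For $(f,w),(g,w')\in Z$ near $(f^*,w^*)$, Lemma 3.1 and Cauchy's estimates give

$$0=G[f](w)-G[g](w')=\big(DG[f^*](w^*)+o(1)\big)(w-w')+O(\|f-g\|_\rho).$$

Hence $\|w-w'\|=O(\|f-g\|_\rho)$. The tuples $\xi=(\mathbf a(f),c(w))$ and $\eta=(\mathbf a(g),c(w'))$ then lie in $\mathscr N$, satisfy $\sigma$, and have $|\xi-\eta|=O(\|f-g\|_\rho)$.

Call a relatively open subset of $Z$ *good* if its projection to $\mathscr H_\rho$ is bounded and has the property in the theorem. We have shown that $(f^*,w^*)$ lies in a good subset.

Now let $f^*$ vary. The set $Z$ is determined by the constructions, their boxes, $\sigma$ and $G$, so only countably many sets $Z$ occur. Each is a separable metric space. By Lindelöf's theorem, the union of its good subsets is the union of countably many of them. The projections of all these subsets cover $\mathscr H_\rho$. □

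Proof of Theorem 2.2. Apply Theorem 5.2 to the characteristics (extended by zero outside $Q$), to the functions $x_i$ and $1\pm x_i$ on $R^n$, and to the constant $\tilde f$. The motions then fix the origin, map $Q$ onto $Q$ and preserve feasibility. Discard the sets that consist of infeasible data.

On each remaining set $S$ the values $\tilde f$ are bounded, so $|\tilde g-\tilde f|=O(\|f-g\|_\rho)$. Enlarge $C$ accordingly, and cut $S$ into countably many pieces of diameter at most $1/(2C)$. It remains to show that a piece $S$ may be replaced by its closure.

Let $f_i\in S$ tend to $f$, and fix $g\in S$. The motions from $f_i$ to $g$ are uniformly Lipschitz and fix the origin. Along a subsequence they converge locally uniformly to a $\frac12$-motion $H$ with $H(Q)=Q$, while $\tilde f_i\to v$ and $\tilde r(f_i)\to r$.

The inequalities (2.1) pass to the limit, with $v,r$ in place of $\tilde f,\tilde r(f)$. So $H$ maps $F(f)$ onto $F(g)$, and $f^0(x)-v$ has the sign of $g^0(H(x))-\tilde g$. Hence $F(f)\neq\emptyset$, $v=\tilde f$, and $H$ maps $\tilde F(f)$ onto $\tilde F(g)$. In the same way $r=\tilde r(f)$.

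This argument applies to every subsequence. So $\tilde f_i\to\tilde f$, and all characteristics of $f_i$ converge uniformly on $Q$ to those of $f$.

If also $g_i\in S$ tends to $g'$, then a limit of the motions from $f_i$ to $g_i$ shows that $(P,g')$ is a $C\|f-g'\|_\rho$-copy of $(P,f)$. □

## 6. TIHONOV'S REGULARIZATION

A regularizing rule [18] receives only inexact data $f_\delta$ and the error level $\delta$. In [22, Theorem 3.1] the perturbations must lie in a region of stability. Here they are arbitrary, and the rule moves the data into a region.

**Theorem 6.1.** (a) *For each $\rho>0$ there is a rule $(f_\delta,\delta)\mapsto g\in\mathscr H_\rho$ with the following property. For every $f\in\mathscr H_\rho$ with $F(f)\neq\emptyset$ there are $C,\delta_0>0$ such that $(P,g)$ is a $C\delta$-copy of $(P,f)$ whenever $\|f_\delta-f\|_\rho\le\delta<\delta_0$.*

(b) *There is a single rule, using only real values on $Q$ and producing analytic data $g$, with the following property. For every $f$ analytic near $Q$ with $F(f)\ne\emptyset$, and every $\kappa\in(0,1)$, there is a $\delta_0>0$ such that $(P,g)$ is a $\delta^\kappa$-copy of $(P,f)$ whenever $\sup_Q|f_\delta-f|\le\delta<\delta_0$.*

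Proof. (a) We use identification by enumeration, as in [5]. Take the first $S_j$ that meets the closed $\delta$-ball about $f_\delta$, and choose $g$ in the intersection.

Let $S_J$ be the first region containing $f$. The earlier regions are closed, so they are at a positive distance from $f$. Once $2\delta$ is smaller than this distance, $j=J$. Then Theorem 2.2 applies, with $\|f-g\|_\rho\le2\delta$.

(b) First fix $\kappa$. For a positive integer $M$, let $B_M$ be the set of data having a holomorphic extension to $\Omega_{1/M}$ bounded by $M$. By Montel's theorem it is closed under uniform convergence on $Q$.

The harmonic measure of $[-1,1]$ in a planar neighbourhood tends to $1$ as the point approaches this segment. Applying the two-constants theorem in each variable, we find $\rho<1/M$ and $C$ with

$$\|f-g\|_\rho\le C\big(\sup\nolimits_Q|f-g|\big)^\kappa\qquad\forall f,g\in B_M .$$

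Intersect $B_M$ with the regions of Theorem 2.2 for this $\rho$. As $M$ varies, we get countably many sets that are closed under uniform convergence on $Q$ and cover all feasible analytic data. The rule in (a), used with these sets and the uniform norm on $Q$, gives an $O(\delta^\kappa)$-copy.

It remains to combine the rules. For $i\ge2$, let $g_i$ be the output for $\kappa=1-1/(2i)$. Take the largest integer $l\in[2,2+1/\delta]$ such that $(P,g_{i'})$ is a $\delta^{1-1/i}$-copy of $(P,g_i)$ whenever $2\le i<i'\le l$. Put $g=g_l$.

In Definition 2.1, inverting a motion replaces $\varepsilon$ by $\varepsilon/(1-\varepsilon)$, and composing two motions gives $\varepsilon+\varepsilon'+\varepsilon\varepsilon'$. So for each fixed $i$ we have $l\ge i$ when $\delta$ is small. Then $(P,g)$ is an $O(\delta^{1-1/i})$-copy of $(P,f)$. Given $\kappa$, choose $i$ with $1-1/i>\kappa$. □

If $f$ is known to be convex on $Q$, we may intersect the regions with the closed set of convex data. The recovered program is then convex too.

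## 7. MULTIPLIERS AND MARGINAL VALUE

Let $L(x,u;f)=f^0(x)+\sum_{k\in\bar{\mathscr P}}u_kf^k(x)$. For $x\in F(f)$, the *Kuhn–Tucker multipliers* form the polyhedron

$$\Lambda(x,f)=\{u\ge0:\ \nabla_xL(x,u;f)=0,\ \ u_kf^k(x)=0\ \ \forall k\}.$$

It may be empty or unbounded.

**Theorem 7.1.** *Let $(P,g)$ be an $\varepsilon$-copy of $(P,f)$ with motion $H$, and let $x\in F(f)$. The vertices $u$ of $\Lambda(x,f)$ and $u'$ of $\Lambda(H(x),g)$ correspond one to one, with*

$$\frac{1-\varepsilon}{1+\varepsilon}\,u_k\le u'_k\le\frac{1+\varepsilon}{1-\varepsilon}\,u_k\qquad\forall k\in\bar{\mathscr P} .$$

*In particular, $H$ maps the Kuhn–Tucker points of $(P,f)$ onto those of $(P,g)$.*

Proof. A vertex with support $I$ exists exactly when the constraints in $I$ are binding, their gradients are independent, and $-\nabla f^0(x)$ is a combination of them with positive coefficients. By Cramer's rule, these coefficients are, up to fixed signs, quotients of two minors. So existence is decided by the signs of the characteristics, and the bounds follow from (2.1). A nonempty polyhedron in the nonnegative orthant has a vertex, which gives the last assertion. □

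**Theorem 7.2.** *Let $f\in S_j$, let $\tilde x\in\tilde F(f)$, and suppose that $\tilde u\in\Lambda(\tilde x,f)$. Then, for $g\in S_j$,*

$$\tilde g-\tilde f=L(\tilde x,\tilde u;g)-L(\tilde x,\tilde u;f)+O(\|g-f\|_\rho^2).$$

Proof. The point $y=H(\tilde x)$ is optimal for $(P,g)$ and has the same binding constraints as $\tilde x$. Hence $\tilde g=L(y,\tilde u;g)$. Also $\|y-\tilde x\|=O(\|g-f\|_\rho)$.

By stationarity, $L(y,\tilde u;f)=\tilde f+O(\|y-\tilde x\|^2)$. By Cauchy's estimates, $L(\cdot,\tilde u;g)-L(\cdot,\tilde u;f)$ has Lipschitz constant $O(\|g-f\|_\rho)$ on $Q$. Its values at $y$ and $\tilde x$ thus differ by $O(\|g-f\|_\rho^2)$. □

Now let $\theta\mapsto f(\cdot,\theta)$ be a differentiable map from $R^p$ to $\mathscr H_\rho$. The closed sets $\Theta_j=\{\theta:f(\cdot,\theta)\in S_j\}$ cover all feasible parameters. Suppose that $\theta\to\theta^*$ within $\Theta_j$ and that $(\theta-\theta^*)/\|\theta-\theta^*\|\to l$. Theorem 7.2 gives

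$$\lim\frac{\tilde f(\theta)-\tilde f(\theta^*)}{\|\theta-\theta^*\|}=\Big(\nabla_\theta L\big(\tilde x,\tilde u;f(\cdot,\theta)\big)\big|_{\theta=\theta^*},\ l\Big)$$

for *every* optimal Kuhn–Tucker pair $(\tilde x,\tilde u)$ at $\theta^*$, provided that one exists. Neither uniqueness nor a minimax is needed. By Lebesgue's theorem, almost every feasible $\theta^*$ is a density point of some $\Theta_j$, and then every unit vector $l$ occurs.

## 8. THREE STRENGTHENINGS ARE FALSE

In these examples $f^0=0$ and $m=1$.

**Example 8.1.** *Finitely many regions do not suffice.* Take $n=1$ and $f^1=x^{2k}$, $k=1,2,\dots$. For a motion fixing the origin, $|H(x)|/|x|$ lies between two positive constants. So (2.1) fails for any two different exponents.

**Example 8.2.** *Analytic data cannot be replaced by $C^\infty$ data, even convex ones.* For $1\le t\le2$, the function $f^1_t(x)=\exp(-2|x|^{-t})$, with $f_t^1(0)=0$, is smooth and convex on $[-1,1]$. If the program with parameter $t'$ is an $\varepsilon$-copy of the one with parameter $t$, then $|H(x)|^{-t'}-|x|^{-t}$ is bounded near $0$. This forces $t=t'$. Uncountably many regions would be needed.

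**Example 8.3.** *The motions cannot be required to be differentiable.* Following Whitney [21], take

$$f^1_t=x_1x_2(x_1-x_2)(x_1-tx_2),\qquad 2<t<3 .$$

In any countable cover, some region contains arbitrarily close distinct parameters $t,t'$. If the corresponding motion were differentiable at $0$, its derivative would be close to the identity and would map the four lines $\{f_t^1=0\}$ into $\{f_{t'}^1=0\}$. It would fix the first three lines and so be a scalar. This gives $t=t'$, a contradiction.

## 9. MISCELLANEOUS APPLICATIONS

A. **Minimal Index Set of Binding Constraints.** The set $\mathscr P^==\{k\in\mathscr P:f^k=0\text{ on }F(f)\}$ is used in [22] to stabilize a convex program. An arbitrarily small error can change it. It is, however, the same for a program and each of its copies. The rules of Theorem 6.1 therefore determine it exactly for all small $\delta$.

B. **Error Bounds and Geometry.** Put $v_f=\max(0,f^1,\dots,f^m)$. Suppose that, for some $\gamma>0$,

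$$\operatorname{dist}(x,F(f))\le K\,v_f(x)^\gamma\qquad\forall x\in Q.$$

By Definition 2.1, an $\varepsilon$-copy satisfies the same bound with the constant $K(1+\varepsilon)(1-\varepsilon)^{-\gamma}$. A similar statement holds in the opposite direction. So the valid exponents are recovered exactly, and the best constant for each of them up to a factor $1+O(\varepsilon)$.

Likewise, the feasible and optimal sets are recovered with their exact dimension and topology, however singular they are. Their $s$-dimensional Hausdorff measures change by a factor between $(1-\varepsilon)^s$ and $(1+\varepsilon)^s$.

C. **Multicriteria Decision Making.** The set of Pareto minima of $f^0,\dots,f^m$ on $Q$ is given by a first-order formula. Apply Theorem 5.2 to its indicator and to the coordinate functions. Then $\mathscr H_\rho$ is covered by countably many sets, not claimed to be closed, on each of which the Pareto sets of $f$ and $g$ differ by an $O(\|f-g\|_\rho)$-motion fixing the origin.

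### References

[1] *L. Birbrair, J. C. F. Costa, A. Fernandes, M. A. S. Ruas:* K-bi-Lipschitz equivalence of real function-germs. Proceedings of the American Mathematical Society 135 (2007), 1089–1095.

[2] *J. Denef, L. van den Dries:* p-adic and real subanalytic sets. Annals of Mathematics 128 (1988), 79–138.

[3] *L. van den Dries:* Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[4] *A. Gabrielov:* Complements of subanalytic sets and existential formulas for analytic functions. Inventiones Mathematicae 125 (1996), 1–12.

[5] *E. M. Gold:* Language identification in the limit. Information and Control 10 (1967), 447–474.

[6] *J. Guddat, H. Th. Jongen:* Structural stability in nonlinear optimization. Optimization 18 (1987), 617–631.

[7] *S. Huang, S. Zlobec:* New regions of stability in input optimization. Aplikace Matematiky 33 (1988), 470–486.

[8] *H. Th. Jongen, G.-W. Weber:* Nonlinear optimization: characterization of structural stability. Journal of Global Optimization 1 (1991), 47–64.

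[9] *W. Kahan:* Conserving confluence curbs ill-condition. Technical Report 6, Computer Science, University of California, Berkeley, 1972.

[10] *K. Kurdyka:* On a subanalytic stratification satisfying a Whitney property with exponent 1. Real Algebraic Geometry, Lecture Notes in Mathematics 1524, Springer, Berlin, 1992, 316–322.

[11] *J.-M. Lion, J.-P. Rolin:* Théorème de préparation pour les fonctions logarithmico-exponentielles. Annales de l'Institut Fourier 47 (1997), 859–884.

[12] *D. J. Miller:* A preparation theorem for Weierstrass systems. Transactions of the American Mathematical Society 358 (2006), 4395–4439.

[13] *D. J. Miller:* Characterizing decidability in a quasianalytic setting. arXiv:1008.2789 (2010).

[14] *T. Mostowski:* Lipschitz equisingularity. Dissertationes Mathematicae 243 (1985).

[15] *N. Nguyen, G. Valette:* Lipschitz stratifications in o-minimal structures. Annales Scientifiques de l'École Normale Supérieure 49 (2016), 399–421.

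[16] *A. Parusiński:* Lipschitz stratification of subanalytic sets. Annales Scientifiques de l'École Normale Supérieure 27 (1994), 661–696.

[17] *W. Pawłucki:* Lipschitz cell decomposition in o-minimal structures, I. Illinois Journal of Mathematics 52 (2008), 1045–1063.

[18] *A. N. Tihonov, V. Y. Arsenin:* Solutions of Ill-Posed Problems. Winston, Washington D. C., 1977.

[19] *G. Valette:* Lipschitz triangulations. Illinois Journal of Mathematics 49 (2005), 953–979.

[20] *A. J. Wilkie:* Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. Journal of the American Mathematical Society 9 (1996), 1051–1094.

[21] *H. Whitney:* Local properties of analytic varieties. Differential and Combinatorial Topology, Princeton University Press, 1965, 205–244.

[22] *S. Zlobec:* Regions of stability for ill-posed convex programs. Aplikace Matematiky 27 (1982), 176–191.

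[23] *S. Zlobec:* Regions of stability for ill-posed convex programs: an addendum. Aplikace Matematiky 31 (1986), 109–117.

### Summary

Feasible programs on a cube, with data holomorphic in a fixed complex neighbourhood and continuous on its closure, are covered by countably many closed regions of stability. Two programs of one region, at distance $\delta$, differ by a change of variables with distortion $1+O(\delta)$ and by factors $1+O(\delta)$ in the constraints and the optimality gap. The constants depend on the region. No convexity or constraint qualification is assumed.

Consequently, each fixed analytic program can be recovered, as $\delta\to0$, from data with arbitrary errors of size $\delta$. The relative accuracy is $O(\delta)$ if errors are measured in the complex neighbourhood, and $\delta^{1-o(1)}$ if they are measured only on the cube. On each region, the classical marginal value formula holds for every optimal Kuhn–Tucker pair.
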